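# Safety Limits of Nearest-Neighbor Guidance in Multiagent Target Enclosing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the safety that constant-speed pursuers can guarantee while enclosing a target if each reacts to only a few neighbors. Let $n$ pursuers with turning radius $\rho$ start at least $D$ apart, where $n$ is fixed and $D/\rho$ is small. We consider deterministic, well-posed laws that use only relative measurements and that are either memoryless and time-invariant or must tolerate slightly different switch-on times. If each pursuer observes only its $k$ nearest neighbors and $n\ge2(k+1)^{\ell-1}$, then no such law guarantees a clearance above $C\rho(D/\rho)^{2^\ell}$, where $C$ depends only on $n$. For one neighbor, the exponent exceeds $n/2$. In contrast, a law that observes the whole team encloses the target with clearance $D^2/(60n\rho)$. For the radial neighbor selection rule of Ranjan, Sinha and Cao, with sensing range at least $5D$, every such law admits a collision among three pursuers.

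## I. Introduction

Surveillance and escort missions often require several vehicles to circle one object on a common orbit. Fixed-wing vehicles make this task delicate because they cannot stop and can only turn at a limited rate.

Early solutions used cyclic pursuit to arrange the vehicles in a formation [2], [3], and later ones added collision avoidance [4], [5]. Ranjan, Sinha and Cao [1] removed the prescribed formation. In their design, each pursuer reacts to at most one other vehicle, its *nearest colliding pursuer*, and they argue that this protects the entire swarm. Attending to a fixed number of nearby vehicles is attractive because the workload does not grow with the team. It is also a standard model of bird flocks [6].

Existing safety guarantees for turn-limited vehicles use more information. The policies in [7], [8], [9] account for every vehicle in a neighborhood. Pairwise reachability has been extended to small groups, and then to larger teams by clustering [10], [11]. The authors of [5] observe that two neighbors may demand opposite turns, and they design an overtaking rule to prevent this. These works analyze particular designs. We know of no bound on the clearance that holds for all laws observing a given number of neighbors.

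We therefore ask how far the one-neighbor design of [1] can be improved by a better guidance law or by a few more neighbors. Throughout, the laws are deterministic and well-posed, and the initial separation $D$ is small relative to the turning radius $\rho$. The contributions are as follows.

1. With the selection rule of [1] and sensing range at least $5D$, no law prevents all collisions (Theorem 1). Three pursuers suffice, all starting outside the orbit and moving inward in the same sense. This covers memoryless time-invariant laws, and laws with memory whose switch-on times may differ by $O(D^2/(\rho v))$, where $v$ is the speed.
2. For the same two classes, observing the $k$ nearest pursuers limits the clearance to order $\rho(D/\rho)^E$ with $E>(n/2)^{1/\log_2(k+1)}$ (Theorem 2). The pursuers may have labels, unlimited sensing range, and access to the memories of the neighbors they observe.
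3. With exactly simultaneous switch-on, the exponent is still at least $4$ once $n\ge2k+2$. The full bound returns if the target location has errors of order $D^2/\rho$ (Theorem 3).
4. A law with labels and memory that observes everyone achieves the optimal exponent $2$ (Theorem 4). The loss in Theorems 1–3 is thus due to the restricted observation.

Our proofs combine runs that the pursuers cannot tell apart. This is a standard technique in distributed computing, and shifting runs in time is the idea of Lundelius and Lynch [12]. See [13] for an impossibility result on a different swarm task. The new ingredient is a nested encounter in which each near miss hides the next one and so squares its scale.

## II. Problem Formulation

### A. Kinematics of the Pursuers

The target is fixed at the origin. Write $u(\chi)=(\cos\chi,\sin\chi)$. As in [1], pursuer $P_i$ obeys
$$\dot p_i=v\,u(\chi_i),\qquad \dot\chi_i=a_i/v,\qquad |a_i|\le a^{\max}.$$
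The turning radius is $\rho=v^2/a^{\max}$, and the desired orbit has radius $r_d\ge\rho$. In all proofs we choose units with $v=\rho=1$. Two facts will be used repeatedly:

- In time $s$, a trajectory departs from its initial tangent line by at most $s^2/2$.
- Two trajectories with the same initial state separate by at most $s^2$ in time $s$.

Let $r_i=|p_i|$, let $\theta_i$ be the angle of the line of sight to the target, and let $\sigma_i=\chi_i-\theta_i$. Then $\dot r_i=-v\cos\sigma_i$, and $\sigma_i\in(0,\pi/2)$ describes inward, clockwise motion. Following [1], put
$$r_{ij}=|p_i-p_j|,\qquad d_{ij}=r_i-r_j,\qquad \psi_{ij}=\theta_i-\theta_j .$$

### B. Information Available to a Pursuer

A *scenario* gives each pursuer a switch-on time and its state at that time. The pursuer flies straight until then and follows the guidance law afterward. The resulting motion is a *run*, and we assume that each scenario has a unique run. The *history* of a pursuer consists of its switch-on time, its trajectory so far, and all data it has received.

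Measurements are relative, and a pursuer's clock starts when it is switched on. Hence shifting a run in time, or rotating it about the target, produces another run. The law may be discontinuous and may use labels and unlimited memory.

We consider two restrictions on observation. The first is the rule of [1]. Given a sensing range $r_s$, pursuer $P_i$ forms
$$\mathcal N_i=\{P_j:\ d_{ij}>0,\ \psi_{ij}<0,\ r_{ij}\le r_s\}.$$
It observes only the member with the smallest $d_{ij}$, with ties resolved by the largest $\psi_{ij}$. This is the rule as it is applied in the proof of [1, Theorem 1].

The second restriction is to the $k$ nearest pursuers, which we state in a form that covers many variants. Fix $k\ge1$ and $\Lambda\ge1$. A set $S$ of pursuers is *screened* at a given time if each $P_i\in S$ has $k$ other members of $S$ such that every pursuer outside $S$ is more than $\Lambda$ times as far from $P_i$ as each of these $k$.

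**Definition 1.** A law is *$k$-local* if the following holds. Suppose that the members of $S$ have the same histories in two runs up to time $t_1$, and that $S$ is screened in both runs during $[t_1,t_2]$. Then they have the same histories up to $t_2$.

**Remark 1.** Suppose each pursuer observes only the target and its $k$ nearest neighbors, and may read those neighbors' memories. Members of a screened set then observe only each other and the target. Definition 1 therefore holds with $\Lambda=1$ whenever the closed loop of a subteam is forward unique, for example under any positive sampling period or reaction delay. Taking $\Lambda>1$ covers rankings by any score within constant factors of the distance.

For a $k$-local law, a set of at least $k+1$ pursuers runs *alone* if all others are so remote that the set is screened throughout the bounded time interval under study. Its motion does not depend on where the remote pursuers are, and we omit them from the notation.

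### C. Measure of Safety

A scenario is *$(D,\eta)$-admissible* if its switch-on times differ by at most $\eta$ and all $r_{ij}\ge D$ at the last switch-on time $t^*$. The *guaranteed clearance* of a law is
$$\Gamma(D,\eta)=\inf_{\text{admissible scenarios}}\ \inf_{t\ge t^*}\ \min_{i\ne j}r_{ij}(t).$$

**Remark 2.** For a memoryless time-invariant law, such as that of [1], the motion after $t^*$ depends only on the states at $t^*$. Hence $\Gamma(D,\eta)=\Gamma(D,0)$, and all conditions on $\eta$ below can be dropped.

## III. Safety Limits under Restricted Observation

Fix any $R\ge2r_d$ and let $F=(R,0)$. The encounters below take place near $F$, with headings near the interval $I=[7\pi/6,4\pi/3]$. The pursuers involved are then outside the orbit, with bearing angles near $[\pi/6,\pi/3]$. Implied constants never depend on the law, on $D$, or on $R$.

### A. Analysis of the Nearest Colliding Pursuer Rule

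The rule of [1] ranks neighbors by their radial gap. A harmless pursuer at almost the same range can therefore hide a dangerous one until the moment of impact.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $n\ge3$, $D\le\rho/C$, $r_s\ge5D$ and $\eta\ge CD^2/(\rho v)$. Every law that observes neighbors only through the rule of [1] has a $(D,\eta)$-admissible scenario in which two pursuers collide. All pursuers in this scenario start outside the orbit with $\sigma_i\in(0,\pi/2)$.*

*Proof.* Keep all but three pursuers out of sensing range. Let $T=3D$ and $(\varsigma_1,\varsigma_2,\varsigma_3)=(\pi/6,\pi/4,\pi/3)$. At time $0$, switch on $P_i$ at $F+Tu(\varsigma_i)$ with heading $\pi+\varsigma_i$. Then rotate the initial state of $P_2$ counterclockwise about the target by the angle $T/R$. Whatever the controls, for $|t|\le2T$ we have
$$
\begin{aligned}
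r_i&=R+(T-t)\cos\varsigma_i+O(T^2),\qquad \dot r_i=-\cos\varsigma_i+O(T),\\
R\arg p_i&=(T-t)\sin\varsigma_i+T\,\mathbf 1_{\{i=2\}}+O(T^2).
\end{aligned}\tag{1}
$$

Run $P_1$ and $P_2$ without $P_3$. By (1), $r_1=r_2$ at a time $T'=T+O(T^2)$. Separately, run $P_3$ by itself. It reaches the range $r_1(T')$ at a time $T+O(T^2)$. Shift this second run by $O(T^2)$ in time and rotate it by $O(T^2/R)$, so that $p_3(T')=p_1(T')$. The estimates (1) remain valid.

We claim that the superposition of the two runs is a run up to time $T'$. Both $d_{12}$ and $d_{13}$ vanish at $T'$, so
$$d_{1j}=\big(\cos\varsigma_1-\cos\varsigma_j+O(T)\big)(T'-t),\qquad j=2,3 .$$
Thus $0<d_{12}<d_{13}$ from the first switch-on until $T'$. On the same interval, (1) gives $\psi_{12}<0$, $\psi_{23}>0$ and $r_{12}\le1.3T<r_s$.

It follows that $P_1$ observes only $P_2$. Also $\mathcal N_2$ is empty, because $d_{21}<0$ and $\psi_{23}>0$. Finally $\mathcal N_3$ is empty, because $P_3$ is innermost. Each pursuer therefore receives the same data as in its separate run, which proves the claim.

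The switch-on times differ by $O(T^2)$. At the last of them, all distances are at least $2T\sin(\pi/12)-O(T^2)>D$. The scenario is admissible, and $P_1$ collides with $P_3$ at $T'$. ∎

**Remark 3.** The safety argument in [1] maintains $d_{ij}>0$ for the selected pair. In the states above, bounded acceleration makes that condition impossible to maintain. The collision itself is avoidable, by Theorem 4. Under the acceleration bound, [1, Theorem 2] therefore needs a further restriction on the initial states, and changing the guidance law alone cannot remove that need.

### B. Analysis of Inter-Group Behavior

Ranking by distance removes this defect, since a colliding pursuer eventually becomes nearest. However, it may do so very late.

Consider several groups converging on one point, each containing a tight core of $k+1$ pursuers. The members of a core occupy one another's attention. The difficulty is that a pursuer outside the cores might pass close to one of them and alert it early. The next lemma shows that a condition on directions excludes this at all scales.

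**Lemma 1 (Screening).** *Let $\beta,\mu\in(0,1]$ and $\varepsilon>0$, and set*
$$L=\frac{6\Lambda}{\mu},\qquad \kappa=\frac{10\Lambda}{\beta},\qquad \alpha=\frac{\mu}{12\Lambda\kappa L^n}.$$
*Under a $k$-local law, let $A_1,\dots,A_g$ be disjoint groups with given scenarios. Compare their solo runs, in which each group runs alone, with the joint run of all the groups. Fix a time $T$, a point $F'$ and unit vectors $h_1,\dots,h_g$. Let $y_i=p_i(T)-F'$, evaluated in the solo run. Assume the following.*

*(a) In all these runs, members of $A_c$ have velocity within $\alpha$ of $h_c$ for $t\le T$.*

*(b) $|h_c-h_{c'}|\ge\beta$ for $c\ne c'$.*

*(c) Each group has at least $k+1$ members with $|y_i|\le\varepsilon$.*

*(d) If $P_i\in A_c$, $|y_i|>\varepsilon$ and $c'\ne c$, then $y_i$ is at distance at least $\mu|y_i|$ from the line $\mathbb R(h_c-h_{c'})$.*

*Then every pursuer with $|y_i|\le\varepsilon$ has the same history in the joint and solo runs up to time $T-\kappa L^n\varepsilon$.*

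*Proof.* Write $\tau=T-t$ for the time to go. Say that a pursuer *agrees until $\tau$* if its two histories coincide up to time $T-\tau$. For $P_i\in A_c$, define the reference line
$$q_i(\tau)=F'+y_i-\tau h_c.$$
By (a), the solo run satisfies $|p_i-q_i|\le\alpha\tau$. If $P_i$ agrees until $\tau'$, then in both runs
$$|p_i-q_i|\le2\alpha\tau'\qquad\text{for }0\le\tau\le\tau'.\tag{2}$$

*Step 1: separating the scales.* Call $s>0$ a *gap* if no $|y_i|$ lies in $(s,Ls]$. For every $s>0$, one of $s,Ls,\dots,L^ns$ is a gap.

Choose a gap $s_0\in[\varepsilon,L^n\varepsilon]$. Given $s_m$, let $z$ be the least value $|y_i|$ exceeding $s_m$, and choose a gap $s_{m+1}\in[z,L^nz]$. Stop at $s_M$ when no larger value remains. Put $\tau_m=\kappa s_m$ and $\tau_{M+1}=\infty$.

We prove by downward induction on $m$ that every pursuer with $|y_i|\le s_m$ agrees until $\tau_m$. The case $m=0$ gives the lemma.

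Fix $m$. Call a pursuer *inner* if $|y_i|\le s_m$, and *outer* otherwise. For $m<M$, the inner pursuers agree until $\tau_{m+1}$ by induction. For $m=M$, they agree before the first switch-on.

Suppose that all inner pursuers agree until some finite $\tau\in(\tau_m,\tau_{m+1}]$. We show that the inner part of each group is screened at that instant, in both the joint run and its solo run. By (c), this part has at least $k+1$ members. Its diameter is at most
$$W=2s_m+2\alpha\tau .$$
It suffices to show that every other pursuer is farther than $\Lambda W$ from each member.

*Step 2: inner pursuers of other groups.* By (b), their distance is at least $\beta\tau-W$. Since $\tau>\kappa s_m$ and $\alpha\le\beta/(10\Lambda)$, we have $2\Lambda W\le0.8\beta\tau$. Hence $\beta\tau-W>\Lambda W$.

*Step 3: outer pursuers.* Let $P_j$ be outer, and choose $m'\ge m$ with $s_{m'}<|y_j|\le s_{m'+1}$. By construction,
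$$s_m<|y_j|/L,\qquad \tau\le\tau_{m'+1}\le\kappa L^n|y_j| .$$
Put $X=\alpha\kappa L^n=\mu/(12\Lambda)$, so that $\alpha\tau\le X|y_j|$. By induction, $P_j$ agrees until $\tau_{m'+1}$. Thus (2) gives $|p_j-q_j|\le2X|y_j|$, however $P_j$ has reacted since then.

Let $P_i$ be inner. Then $|q_j-q_i|\ge\mu|y_j|-s_m$. This follows from (d) if the two belong to different groups, and from $\mu\le1$ otherwise. Therefore
$$r_{ij}\ge(\mu-1/L-3X)|y_j|,\qquad W\le(2/L+2X)|y_j| .$$
Since $3\Lambda/L+5\Lambda X=11\mu/12<\mu$, we obtain $r_{ij}>\Lambda W$.

*Step 4: continuation.* These inequalities are strict, so screening persists for a positive time in all the runs. By Definition 1, agreement extends beyond the current instant. Agreement also passes to limits in time. It therefore continues until $\tau_m$, which completes the induction. ∎

### C. Design of the Nested Encounter

We now use each near miss as a core for the next one. A scenario for a set of pursuers is *$(T,C)$-aimed*, with nominal headings $\bar\chi_i\in I$, if each $P_i$ is switched on

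- within $CT^2$ of time $0$,
- within $CT^2$ of the point $F-Tu(\bar\chi_i)$, and
- with heading within $CT^2$ of $\bar\chi_i$.

For fixed $C$ and small $T$, any controls then give
$$\dot p_i=u(\bar\chi_i)+O(T)\ \ (t\le2T),\qquad p_i=F+(t-T)u(\bar\chi_i)+O(T^2)\ \ (|t|\le2T).\tag{3}$$

**Lemma 2.** *Fix a $k$-local law, an interval $J\subseteq I$ of positive length, and a set of $g(k+1)^{\ell-1}\le n$ pursuers, where $\ell\ge1$ and $2\le g\le k+1$. There is a constant $C$, depending only on $n$, $\Lambda$ and $|J|$, with the following property. For every $T\le1/C$, the set has a $(T,C)$-aimed scenario such that*

*(i) the nominal headings lie in $J$ and differ pairwise by at least $1/C$;*

*(ii) with all other pursuers remote, $g$ members are within $CT^{2^\ell}$ of $F$ at time $T$.*

*Proof.* For $\ell=1$, choose equally spaced headings in $J$ and switch on $P_i$ at time $0$ at $F-Tu(\bar\chi_i)$, with heading $\bar\chi_i$. Every member is within $T^2/2$ of $F$ at time $T$.

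Let $\ell\ge2$. Divide the set into groups $A_1,\dots,A_g$ of size $(k+1)^{\ell-1}$. Put
$$\beta=\frac{|J|}{2(n^3+1)},\qquad \mu=\frac\beta4,$$
and take $\alpha,\kappa,L$ from Lemma 1. Choose $gn^2$ *candidate* angles $\varphi$, spaced $2\beta$ apart, with $[\varphi,\varphi+\alpha/2]\subseteq J$. Assign $n^2$ of them to each group. Distinct candidates satisfy $|u(\varphi)-u(\varphi')|\ge\beta$.

*Step 1: preparing each candidate.* For a group and one of its candidates $\varphi$, apply the induction hypothesis to the interval $[\varphi,\varphi+\alpha/2]$, with $k+1$ in place of $g$. This gives a solo run with a core of $k+1$ pursuers within
$$\varepsilon'=C'T^{2^{\ell-1}}$$
of $F$ at time $T$. Choose one core member as the *representative*.

By (3), its range decreases at rate at least $1/3$ during $[T/2,2T]$. It therefore crosses the range $R$ at a time $T+s$ with $|s|\le3\varepsilon'$. At that time the whole core is within $4\varepsilon'$ of $F$. Shift the run in time by $-s$ and rotate it about the target by an angle of at most $2\pi\varepsilon'/R$, so that the representative is exactly at $F$ at time $T$.

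The core is now within $\varepsilon=8\varepsilon'$ of $F$ at time $T$. Since $\varepsilon'=O(T^2)$, the scenario is still aimed, with a larger constant. Its offsets $y_i=p_i(T)-F$ depend only on this group and this candidate.

*Step 2: choosing compatible candidates.* For distinct candidates $\varphi,\varphi'$, the distance from $y$ to the line $\mathbb R(u(\varphi)-u(\varphi'))$ is
$$\left|y\cdot u\!\left(\tfrac{\varphi+\varphi'}2\right)\right|.$$
Fix $\varphi$ and $y\ne0$. This distance is below $\mu|y|$ only if the angle $(\varphi+\varphi')/2$ is within $\arcsin\mu<\beta/2$ of the normal line to $y$. As $\varphi'$ varies, these angles are at least $\beta$ apart and lie in an interval of length at most $\pi/6$. Hence at most one $\varphi'$ is bad for this $\varphi$ and $y$.

Now choose one candidate for each group, independently and uniformly. For a given pursuer and a given other group, condition (d) of Lemma 1 fails with probability at most $1/n^2$. There are at most $n(g-1)<n^2$ such pairs, so some choice satisfies (d). Fix that choice, and denote its candidates by $\varphi_c$.

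*Step 3: joining the groups.* Combine the chosen scenarios. The result is aimed and satisfies (i) for a suitable $C$. Put $h_c=u(\varphi_c)$. For small $T$, (3) gives condition (a), and we have already established (b)–(d).

By Lemma 1, each representative follows its solo run until time $T-\kappa L^n\varepsilon$. Its solo run reaches $F$ at time $T$. In the joint run, it is therefore within
$$(\kappa L^n\varepsilon)^2=O\big(T^{2^\ell}\big)$$
of $F$ at time $T$. The $g$ representatives give (ii). ∎

**Theorem 2.** *For every $n$ and $\Lambda$ there is a constant $C$ with the following property. Let $k,\ell\ge1$ satisfy $n\ge2(k+1)^{\ell-1}$. If $D\le\rho/C$ and $\eta\ge CD^2/(\rho v)$, then every $k$-local law satisfies*
$$\Gamma(D,\eta)\le C\rho\left(\frac D\rho\right)^{2^\ell}.$$
*The bound holds even if all pursuers must start outside the orbit with $\sigma_i\in(0,\pi/2)$.*

*Proof.* Apply Lemma 2 with $g=2$ and $J=I$, and call its constant $C_0$. Take $T=4C_0D$. Place the remaining pursuers far away, mutually separated and heading inward and clockwise, and switch them on at time $0$.

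The switch-on times differ by $O(D^2)$. By (3) and (i), the distances at the last switch-on are at least $T/(2C_0)-O(T^2)\ge D$. The scenario is thus admissible. At time $T$, two pursuers are within $2C_0T^{2^\ell}$ of each other. ∎

For the largest permitted $\ell$ we have $2(k+1)^\ell>n$, and so
$$2^\ell>(n/2)^{1/\log_2(k+1)} .$$
Theorem 2 also gives a necessary number of neighbors.

**Corollary 1.** *Fix $n$, $\eta>0$ and $E\ge2$. Suppose that for some $c>0$ and every sufficiently small $D$, a $k$-local law (with $\Lambda$ fixed) achieves $\Gamma(D,\eta)\ge c\rho(D/\rho)^E$. Then*
$$(k+1)^{\lfloor\log_2E\rfloor}>n/2 .$$

*Proof.* Otherwise Theorem 2 applies with $\ell=\lfloor\log_2E\rfloor+1$. Since $2^\ell>E$, this is a contradiction as $D\to0$. ∎

One may hope to avoid the bound by giving the pursuers a common clock. The next result limits what this can achieve.

**Theorem 3.** *For every $n$ and $\Lambda$ there is a constant $C$ such that the following holds for $D\le\rho/C$ and every $k$-local law, with all pursuers switched on at time $0$.*

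*(a) If $n\ge2k+2$, then $\Gamma(D,0)\le CD^4/\rho^3$.*

*(b) Suppose that, in place of the target, each $P_i$ measures the relative position of an unknown fixed point $b_i$ with $|b_i|\le CD^2/\rho$. If $n\ge2(k+1)^{\ell-1}$, then some choice of these points and of $D$-separated initial states brings two pursuers within $C\rho(D/\rho)^{2^\ell}$. This holds even if the pursuers share a compass.*

*Proof.* (a) Take $\varphi_1=7\pi/6$, $\varphi_2=5\pi/4$, $\beta=1/4$ and $\mu=1$, with $\alpha$ from Lemma 1. Form two groups of $k+1$ pursuers as in the case $\ell=1$ of Lemma 2, using headings in $[\varphi_c,\varphi_c+\alpha/2]$. Run each group alone and choose a representative from each.

At time $T$, the representatives' ranges differ by $O(T^2)$, while their range rates differ by a positive constant. Their ranges therefore coincide at a time $T'=T+O(T^2)$. Rotate the second run by $O(T^2/R)$ so that the representatives meet at a point $F'$ at time $T'$.

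All members of both groups are then within some $\varepsilon=O(T^2)$ of $F'$. Condition (d) is vacuous, so Lemma 1 applies at time $T'$. In the joint run, the representatives come within $O(T^4)$ of each other. Choosing $T$ to be a sufficiently large constant multiple of $D$ ensures the initial separation.

(b) Translating a solo run together with its points $b_i$ produces another run. In Step 1 of Lemma 2, replace the time shift and rotation by the translation, of length at most $\varepsilon'$, that puts the representative at $F$. Starting from $b_i=0$, the translations accumulated over all levels have length $O(T^2)$. The rest of the proofs of Lemma 2 and Theorem 2 is unchanged. ∎

### D. A Guidance Law That Observes the Whole Team

It remains to show that the turning limit alone does not cause these losses. The following elementary law serves as a benchmark, and we make no attempt to keep its paths short.

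**Theorem 4.** *Let $D\le\rho\le r_d$ and $\eta\ge0$. Suppose the pursuers have labels and memory, observe the target and all other pursuers, and can tell which pursuers are switched on. Then some law brings all of them onto the orbit in finite time and satisfies*
$$\Gamma(D,\eta)\ge\frac{D^2}{60n\rho}.$$

*Proof.* Everyone flies straight until the last switch-on, which we call time $0$. Each pursuer then computes the same plan, in a frame fixed by the target and the heading of $P_1$. Put $\tau=D/8$ and $\delta=D^2/(60n)$.

*Step 1: dispersal.* During $[0,\tau]$, pursuer $P_i$ turns at a constant rate through an angle $\xi_i\in[-\tau,\tau]$. It then flies straight. Distances remain at least $3D/4$ during the turn.

Let $x_i$ be its position at time $\tau$ and let $h_i=u(\chi_i(0)+\xi_i)$. Then $|\partial x_i/\partial\xi_i|\le\tau/2$. We choose the angles in order of the labels. For $j<i$, put
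$$\Delta=x_i-x_j,\qquad w=u\!\left(\tfrac{\chi_i(0)+\xi_i+\chi_j(0)+\xi_j}{2}\right),\qquad f(\xi_i)=\Delta\cdot w .$$
Since $w\perp h_i-h_j$, the distance between the two pursuers during straight flight is at least $|f|$.

Suppose $|f|<\delta$ at some value of $\xi_i$, where $\Delta=\Delta_0$. Let $w^\perp$ be $w$ rotated by $\pi/2$. At that value, $|\Delta\cdot w^\perp|\ge0.98|\Delta_0|$. Over the whole interval $[-\tau,\tau]$, the quantity $\Delta\cdot w^\perp$ differs from its value there by at most
$$\tau^2+\tau|\Delta_0|\le0.15|\Delta_0|.$$
It therefore keeps its sign and has magnitude at least $0.6D$. Since
$$f'=\tfrac12\Delta\cdot w^\perp+\frac{\partial x_i}{\partial\xi_i}\cdot w ,$$
the function $f$ is monotone with $|f'|\ge D/5$. Thus $\{|f|<\delta\}$ has length at most $10\delta/D$.

The condition $|h_i-h_j|<\delta$ excludes a further length of at most $\pi\delta\le4\delta/D$. The total excluded length is at most $14(n-1)\delta/D<2\tau$. We can therefore choose $\xi_i$ so that $|f|\ge\delta$ and $|h_i-h_j|\ge\delta$ for every $j<i$.

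*Step 2: return.* Let each pursuer fly straight for a time $H$. Then steer it from position $x_i+Hh_i$ with velocity $h_i$ to position $Hh_i-r_dh_i^\perp$ with velocity $-h_i$. A path of curvature at most one joins any two such states [14], and its length can be chosen independently of $H$.

Inserting a closed racetrack loop lengthens a path by any prescribed amount of at least $2\pi$. Hence all these maneuvers can have a common duration $T_0$, also independent of $H$. During them, the distances are at least
$$H\delta-\max_{i,j}|x_i-x_j|-2T_0,$$
which exceeds $\delta$ for large $H$.

*Step 3: enclosing.* Each pursuer now flies straight to $-r_dh_i^\perp$, where its path is tangent to the orbit, and then follows the orbit clockwise. These motions are simultaneous rotated copies of one another, at range at least $r_d$. Therefore $r_{ij}\ge r_d|h_i-h_j|\ge\delta$ from then on. ∎

Every well-posed law is $(n-1)$-local, so Theorem 2 with $\ell=1$ shows that the exponent $2$ in Theorem 4 is optimal.

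## IV. Comparison of the Bounds

The table lists lower bounds from Theorem 2 on the exponent $E$ in a guaranteed clearance of order $\rho(D/\rho)^E$. A larger exponent means a smaller clearance. The first three team sizes are those simulated in [1].

| Observed neighbors | $n=6$ | $n=10$ | $n=20$ | $n=100$ |
|---|---|---|---|---|
| Rule of [1] (Theorem 1) | collision | collision | collision | collision |
| Nearest one | $\ge4$ | $\ge8$ | $\ge16$ | $\ge64$ |
| Nearest two | $\ge4$ | $\ge4$ | $\ge8$ | $\ge16$ |
| Nearest four | $\ge2$ | $\ge4$ | $\ge4$ | $\ge8$ |
| All (Theorem 4) | $2$ | $2$ | $2$ | $2$ |

These are worst-case statements as $D/\rho\to0$. The constant in Theorem 2 grows rapidly with $n$, and the scenarios are finely tuned. The results therefore do not conflict with good performance in typical simulations.

## V. Conclusions

We bounded the clearance of deterministic, well-posed guidance laws for closely spaced, turn-limited pursuers that observe few neighbors. For laws that are memoryless and time-invariant, or that tolerate small switch-on offsets, the selection rule of [1] admits collisions. Ranking neighbors by distance instead still forces the clearance exponent to grow as a power of the team size. To match the exponent of full observation, the number $k$ of observed neighbors must satisfy $k+1>n/2$.

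We have not constructed $k$-local laws that attain the bound of Theorem 2 when $k<n-1$, so the true exponent may be larger. With an exact common clock and exact target measurements, we proved only the lower bound $4$ on the exponent. Rules that can select a distant pursuer over much closer ones, such as ranking by time to collision, fall outside Definition 1. Whether one neighbor chosen in that way can match full observation remains open.
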